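# The exact rate exponent of online kernel learning with a parameterized loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the choice of a convex loss can accelerate online gradient descent in a reproducing kernel Hilbert space. The noise is symmetric, may depend on the input, need not have moments, and puts mass of order $t^a$ on $[-t,t]$, where $0\le a\le1$. The approximation error decays with exponent $\beta\in(0,1]$. With the pseudo-Huber loss and a suitable scale, the clipped last iterate has mean square error $O(T^{-\varrho})$ up to logarithms, where
$$\varrho=\max\Big\{\frac{\beta}{1+\beta},\ \frac{2\beta}{3-a+2a\beta}\Big\}.$$
No schedule of even convex losses and stable stepsizes has a larger worst-case exponent. Thus a vanishing scale improves on the least squares exponent exactly when $a<1$ and $\beta>1/2$. For a target in the space, with any fixed fraction below one of symmetric outliers among otherwise exact labels, the rate is $T^{-2/3}$ instead of $T^{-1/2}$. The main tool is a pointwise concentration inequality for the nonlinear iteration.

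**Keywords:** online learning; parameterized loss; convergence rate; approximation error; lower bound

**Mathematics Subject Classification:** 41A25, 62G08, 62L20, 68Q32

## 1. Introduction

Let $K$ be a measurable kernel on $X$ with $K(x,x)\le1$, and let $\mathcal H_K$ be its reproducing kernel Hilbert space, assumed separable. The samples $\{(x_t,y_t)\}_{t=1}^T$ are independent with law $\rho$ on $X\times\mathbf R$. Throughout,
$$y=f_*(x)+\xi,\qquad |f_*|\le1,\qquad\text{the law of $\xi$ given $x$ is symmetric.}\tag{1.1}$$
We measure a predictor $f$ by $\|\pi f-f_*\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$ and $\pi$ clips values to $[-1,1]$.

Given losses $V_t$, stepsizes $\eta_t\ge0$ and $\lambda\ge0$, the online learning algorithm is
$$f_1=0,\qquad f_{t+1}=f_t+\eta_t\big(V_t'(y_t-f_t(x_t))K_{x_t}-\lambda f_t\big).\tag{1.2}$$
The regularity of the target is described by
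$$\inf_{g\in\mathcal H_K}\big\{\|g-f_*\|_\rho^2+u\|g\|_K^2\big\}\le Lu^\beta\qquad(u>0),\tag{1.3}$$
with $0<\beta\le1$ and $L\ge1$. For least squares, the classical capacity-independent rate is $T^{-\beta/(1+\beta)}$ up to a logarithm [1]. Guo, Christmann and Shi [2] obtain this rate for robust losses whose scale grows with $T$.

Wang [3] studied (1.2) with the parameterized, or pseudo-Huber, loss
$$V_\sigma(r)=\sigma\sqrt{\sigma^2+r^2}-\sigma^2,\qquad0<\sigma\le1,$$
and proposed letting $\sigma$ tend to zero in order to converge faster than least squares. Under (1.1), $f_*$ minimizes the $V_\sigma$-risk for every $\sigma$. The excess risk and the approximation error are
$$\mathcal R_\sigma(f)=\int\big[V_\sigma(y-f(x))-V_\sigma(y-f_*(x))\big]d\rho,\qquad
\mathcal K_\sigma(u)=\inf_{g\in\mathcal H_K}\Big\{\mathcal R_\sigma(g)+\frac u2\|g\|_K^2\Big\}.$$
The comparison in [3] is made in $\mathcal R_\sigma$. Since even the zero predictor has $\mathcal R_\sigma(0)\le\sigma$, it does not decide whether $f_*$ is learned faster. The effect of $\sigma$ on the approximation error is left open there.

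We answer both questions under the noise condition
$$L^{-1}t^a\le\rho\big(|\xi|\le t\mid x\big)\le Lt^a\qquad(0<t\le1,\ x\in X),\tag{1.4}$$
where $0\le a\le1$. A density that is positive and continuous at zero has $a=1$, and a peak $|u|^{a-1}$ has $0<a<1$. For $a=0$, a label is exact with probability at least $1/L$ and is otherwise an arbitrary symmetric outlier. Let $\mathcal P(a,\beta,L)$ be the class of all pairs $(K,\rho)$ satisfying (1.1), (1.3) and (1.4).

Our upper bounds concern the simplest form of the algorithm:
$$f_1=0,\qquad f_{t+1}=f_t+\eta V_\sigma'(y_t-f_t(x_t))K_{x_t}.\tag{1.5}$$

Section 2 states the results and Section 3 proves them. Section 4 compares them with earlier work, and Section 5 lists what remains open.

We assume $T\ge2$ and write $n=T+1$ and $\ell=\log n$. Positive constants $c,C$ may change from line to line. They are absolute unless another dependence is stated.

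## 2. The main results

### 2.1. Decomposition of the learning sequence

The first result holds for every symmetric noise. Put
$$q=\inf_x\mathbb E[V_\sigma''(\xi)\mid x].$$

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $f_t$ be produced by (1.5) with $0<\eta\le c_0q/\ell^3$. Then there are random $g,\zeta\in\mathcal H_K$ such that $f_{T+1}=g+\zeta$ with probability at least $1-n^{-2}$,*
$$\mathbb E\,\mathcal R_\sigma(g)\le C\,\mathcal K_\sigma\Big(\frac1{\eta T}\Big),\tag{2.1}$$
*and, for every $x\in X$ and $u>0$,*
$$\mathbb P\big(|\zeta(x)|>u\big)\le2\exp\Big(-\frac{qu^2}{144\,\eta\sigma^2}\Big)+n^{-2}.\tag{2.2}$$

There is no noise term in (2.1). The noise is controlled at each point by (2.2), so it escapes the factor $1/\sigma$ that is lost in passing from $\mathcal R_\sigma$ to the mean square error.

### 2.2. Error analysis

Define
$$\varrho=\varrho(a,\beta)=\frac{2\beta}{2+2\beta-(1-a)(2\beta-1)_+}.$$
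This is the exponent in the abstract.

**Theorem 2.2.** *Let $(K,\rho)\in\mathcal P(a,\beta,L)$. With constants depending only on $L$,*
$$\mathcal K_\sigma(u)\le C\sigma^{a(1-\beta)}u^\beta.\tag{2.3}$$
*If $0<\eta\le\eta_\sigma:=c_0\sigma^a/(3L\ell^3)$, then (1.5) satisfies*
$$\mathbb E\|\pi f_{T+1}-f_*\|_\rho^2\le C\big(\eta\sigma^{2-a}+\sigma^{a-1}(\eta\sigma^aT)^{-\beta}+T^{-2}\big).\tag{2.4}$$
*For $\beta\le1/2$, take $\sigma=1$ and $\eta=\min\{T^{-\varrho},\eta_\sigma\}$. For $\beta>1/2$, take $\sigma=T^{-\varrho/2}$ and $\eta=\eta_\sigma$. In both cases*
$$\mathbb E\|\pi f_{T+1}-f_*\|_\rho^2\le C\,T^{-\varrho}\ell^{3\beta}.\tag{2.5}$$

Call a deterministic choice of $(V_t,\eta_t)_{t\le T}$ and $\lambda$ *admissible* if:

- each $V_t$ is even, convex and differentiable;
- $\eta_tV_t'$ is $1$-Lipschitz and $\eta_t\lambda\le1/2$;
- either $\lambda=0$, or $V_t$ does not depend on $t$.

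The choice may depend on $T,a,\beta,L$. This covers the tunings for which [3] gives rates. For $\lambda=0$ it also covers every schedule of scales $\sigma_t$ with $\eta_t\le1$.

**Theorem 2.3.** *There is an absolute constant $L_0$ such that, for $L\ge L_0$, $T\ge T_0(\beta)$ and every admissible choice, the algorithm (1.2) satisfies*
$$\sup_{(K,\rho)\in\mathcal P(a,\beta,L)}\mathbb E\|\pi f_{T+1}-f_*\|_\rho^2\ge c\,T^{-\varrho}\ell^{-\beta}.\tag{2.6}$$
*If $V_t(r)=r^2/2$, or $V_t=V_{\sigma_t}$ with all $\sigma_t\ge\sigma_0>0$, then (2.6) holds with $\beta/(1+\beta)$ in place of $\varrho$, and with $c$ depending on $\sigma_0$.*

**Remark 1.** Hence $\varrho$ is the exact exponent of the method, and the family $V_\sigma$ is optimal among even convex losses. A scale bounded away from zero never improves the least squares exponent. The threshold $\beta=1/2$ arises because a small scale reduces the first term of (2.4) but multiplies the second by $\sigma^{a-1}$.

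The acceleration persists under a capacity condition. Let $\alpha_j$ be the eigenvalues of $L_K=\mathbb E[K_x\otimes K_x]$.

**Theorem 2.4.** *Let $(K,\rho)\in\mathcal P(a,\beta,L)$. Suppose that $\sum_j\min\{1,\alpha_j/u\}\le Lu^{-\gamma}$ for all $u>0$, where $0<\gamma\le1$ and $\tau:=\beta+\gamma-1>0$. Run (1.5) with $\sigma=T^{-\tau/(3-a+2a\tau)}$ and $\eta=\eta_\sigma$. Then $\bar f=T^{-1}\sum_{t\le T}f_t$ satisfies*
$$\mathbb E\|\pi\bar f-f_*\|_\rho^2\le C\,T^{-\frac{2\tau+(3-a)(1-\gamma)}{3-a+2a\tau}}\ell^{3\beta},$$
*with $C$ depending only on $L$. This exponent exceeds the least squares exponent $\beta/(\beta+\gamma)$ exactly when $a<1$ and $2\beta>\gamma$.*

## 3. Proofs

Write $V=V_\sigma$. Since $V''(r)=(1+r^2/\sigma^2)^{-3/2}$,
$$|V'|\le\sigma,\qquad0<V''\le1,\qquad|(\log V'')'|\le\frac3{2\sigma}.\tag{3.1}$$

Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\theta=\theta_0/\ell$ and
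$$\varphi_u(z)=\chi\Big(\frac z{\theta\sigma}\Big)\frac{V'(u-z)-V'(u)+V''(u)z}{V''(u)}.$$
The quotient and its derivative vanish at $z=0$. By (3.1), its second derivative is bounded by $C/\sigma$ on $|z|\le2\theta\sigma$. We may therefore fix an absolute $\theta_0>0$ such that
$$|\varphi_u|\le\sigma,\qquad|\varphi_u'|\le\tfrac14,\qquad|\varphi_u''|\le C/\sigma,\qquad\varphi_{-u}(-z)=-\varphi_u(z).\tag{3.2}$$

Add an independent sample with index $n$. Put $D_t=\eta V''(\xi_t)$ and $J_t=I-D_tK_{x_t}\otimes K_{x_t}$. Define $\zeta_1=0$, $z_t=\zeta_t(x_t)$ and
$$\zeta_{t+1}=J_t\zeta_t+\big[\eta V'(\xi_t)+D_t\varphi_{\xi_t}(z_t)\big]K_{x_t}.\tag{3.3}$$
Whenever $|z_t|\le\theta\sigma$, this is a step of (1.5) on pure noise:
$$\zeta_{t+1}=\zeta_t+\eta V'(\xi_t-z_t)K_{x_t}.\tag{3.4}$$

Let $D=\operatorname{diag}(D_t)$, and let $\Gamma$ be the strictly lower triangular $n\times n$ matrix with
$$\Gamma_{ti}=\langle K_{x_t},J_{t-1}\cdots J_{i+1}K_{x_i}\rangle_K\qquad(i<t).$$
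Then
$$z_t=\sum_i\Gamma_{ti}\big[\eta V'(\xi_i)+D_i\varphi_{\xi_i}(z_i)\big].\tag{3.5}$$

In Lemmas 3.1–3.4 we assume $\eta\le c_0q/\ell^3$ with $c_0$ small. In Lemmas 3.1–3.3 the inputs $x_1,\dots,x_n$ are arbitrary and fixed. Matrix norms are operator norms.

**Lemma 3.1.** *Every column of $D^{1/2}\Gamma$ and every row of $\Gamma D^{1/2}$ has Euclidean norm at most $1$. Moreover, $\|D^{1/2}\Gamma D^{1/2}\|\le1$.*

*Proof.* We have $\|J_tv\|_K^2\le\|v\|_K^2-D_tv(x_t)^2$. Summing forwards from $v=K_{x_i}$ gives the column bound. Summing backwards from $v=K_{x_t}$ gives the row bound.

For $u\in\mathbf R^n$, set $v_1=0$ and $v_{t+1}=J_tv_t+D_t^{1/2}u_tK_{x_t}$. The vector $o=D^{1/2}\Gamma D^{1/2}u$ has entries $o_t=D_t^{1/2}v_t(x_t)$, and
$$\|v_{t+1}\|_K^2-\|v_t\|_K^2\le2o_t(u_t-o_t)+(u_t-o_t)^2=u_t^2-o_t^2.$$
Summation gives $|o|\le|u|$. □

**Lemma 3.2.** *There is an event $\Omega$, determined by $(|\xi_i|)_i$ and of probability at least $1-2ne^{-1/\eta}$, on which*
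$$\|D^{1/2}\Gamma\|^2\le\frac4{q\eta},\qquad\max_t\sum_i\Gamma_{ti}^2\le\frac4{q\eta}.$$

*Proof.* The variables $\omega_i=V''(\xi_i)\in(0,1]$ are independent, with means at least $q$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb Ee^{(q/2-\omega_i)u}\le1$ for $u\in[0,1]$.

The $i$th column $c_i$ of $D^{1/2}\Gamma$ has norm at most $1$ and depends only on $(\omega_j)_{j>i}$. Use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, and integrate $\omega_1,\omega_2,\dots$ in this order. This gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i(q/2-\omega_i)c_ic_i^\top\Big)\le n.$$
By Markov's inequality and Lemma 3.1, except with probability $ne^{-1/\eta}$,
$$\frac q2\sum_ic_ic_i^\top\preceq\sum_i\omega_ic_ic_i^\top+\frac1\eta I\preceq\frac2\eta I.$$
For each row $t$, repeat the argument with the scalars $c_i=\Gamma_{ti}\in[-1,1]$. Each row fails with probability at most $e^{-1/\eta}$. □

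**Lemma 3.3.** *Let $\nu=\sigma\sqrt{\eta/q}$. On $\Omega$, conditionally on $(|\xi_i|)_i$,*
$$\mathbb P(|z_t|>u)\le2e^{-u^2/(144\nu^2)}\qquad(t\le n,\ u>0).$$

*Proof.* Write $\xi_i=\varepsilon_i|\xi_i|$ with independent uniform signs. The matrices $D$ and $\Gamma$ do not depend on the signs. By (3.2), reversing all signs changes $\zeta_t$ to $-\zeta_t$. Hence $z_t$ has conditional mean zero.

Fix a sign vector, and let $\Delta_{ji}$ be the change in $z_j$ caused by reversing $\varepsilon_i$ alone. It vanishes for $j\le i$. By (3.5),
$$\Delta=\Gamma Q+\Gamma DF,\qquad F_{ji}=\varphi_{\xi_j}(z_j+\Delta_{ji})-\varphi_{\xi_j}(z_j).\tag{3.6}$$
Here $Q$ is diagonal, and $Q_{ii}$ is the change in the $i$th bracket of (3.5). Thus $\|Q\|\le4\eta\sigma$.

Since $|F_{ji}|\le|\Delta_{ji}|/4$, Lemma 3.1 gives
$$|D^{1/2}\Delta_{\cdot i}|\le4\eta\sigma+\tfrac14|D^{1/2}\Delta_{\cdot i}|.$$
So every column of $D^{1/2}\Delta$ has norm at most $6\eta\sigma$.

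Let $r$ be the largest row norm of $\Delta$. Taylor's formula gives $F=\Phi\Delta+P$, where $\Phi=\operatorname{diag}(\varphi_{\xi_j}'(z_j))$ and $|P_{ji}|\le C\Delta_{ji}^2/\sigma$. For unit vectors $u,v$, the Cauchy–Schwarz inequality yields
$$|u^\top D^{1/2}Pv|\le\frac C\sigma\Big(\sum_{j,i}u_j^2\Delta_{ji}^2\Big)^{1/2}\Big(\sum_{j,i}D_j\Delta_{ji}^2v_i^2\Big)^{1/2}\le C\eta r.$$

On $\Omega$, both $\|D^{1/2}\Gamma Q\|$ and the row norms of $\Gamma Q$ are at most $8\nu$. Therefore (3.6) and Lemma 3.1 imply
$$\|D^{1/2}F\|\le\tfrac14\big(8\nu+\|D^{1/2}F\|\big)+C\eta r,\qquad r\le8\nu+\|D^{1/2}F\|.$$
As $\eta\le c_0$ is small, for every sign vector
$$\|D^{1/2}F\|\le4\nu,\qquad r\le12\nu.\tag{3.7}$$

We now use the following inequality [4, Theorem 5.3]. If a function $Z$ of independent uniform signs satisfies $\sum_i(Z-Z^{(i)})^2\le v$ everywhere, where $Z^{(i)}$ has the $i$th sign reversed, then $\mathbb P(Z-\mathbb EZ>u)\le e^{-u^2/v}$. Apply it to $\pm z_t$ with $v=144\nu^2$. □

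Return to random inputs. Let $\bar z_t$ be $z_t$ clipped to $[-\theta\sigma,\theta\sigma]$, and put
$$B_t(v)=V(\xi_t-\bar z_t-v)-V(\xi_t-\bar z_t)+V'(\xi_t-\bar z_t)v.$$
Define
$$g_1=0,\qquad g_{t+1}=g_t-\eta B_t'\big(g_t(x_t)-f_*(x_t)\big)K_{x_t}.\tag{3.8}$$

**Lemma 3.4.** *Both $g=g_{T+1}$ and $g=T^{-1}\sum_{t\le T}g_t$ satisfy (2.1).*

*Proof.* The function $B_t$ is nonnegative and convex, with $B_t''\le1$. Hence $(B_t')^2\le2B_t$, and for $h\in\mathcal H_K$,
$$\|g_{t+1}-h\|_K^2\le\|g_t-h\|_K^2-2\eta(1-\eta)B_t\big((g_t-f_*)(x_t)\big)+2\eta B_t\big((h-f_*)(x_t)\big).$$

Let $B_t^0$ be $B_t$ with $\bar z_t$ replaced by $0$. Since $B_t(v)=v^2\int_0^1(1-s)V''(\xi_t-\bar z_t-sv)\,ds$, (3.1) gives
$$e^{-3\theta/2}B_t^0\le B_t\le e^{3\theta/2}B_t^0.$$
If $h$ depends only on samples before time $t$, symmetry gives $\mathbb EB_t^0((h-f_*)(x_t))=\mathbb E\mathcal R_\sigma(h)$.

Put $R_t=\mathbb E\mathcal R_\sigma(g_t)$ and $\kappa=e^{3\theta}/(1-\eta)\le1+C/\ell$. For $j\le m\le n$ and $h$ determined before time $j$, summation gives
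$$\sum_{t=j}^mR_t\le\kappa\Big[(m-j+1)\mathbb E\mathcal R_\sigma(h)+\frac{\mathbb E\|g_j-h\|_K^2}{2\eta}\Big].\tag{3.9}$$
Taking $j=1$ and $m=T$ proves the claim for the average, by convexity.

For the last iterate, let $A_k=(k+1)^{-1}\sum_{t=n-k}^nR_t$. With $j=n-k$, $m=n$ and $h=g_j$, (3.9) says $A_k\le\kappa R_{n-k}$. Hence
$$kA_{k-1}=(k+1)A_k-R_{n-k}\le(k+\kappa-1)A_k.$$
It follows that $R_n=A_0\le e^{(\kappa-1)(1+\log T)}A_T\le CA_T$. Finally, (3.9) with $j=1$ gives $A_T\le\kappa\mathcal K_\sigma(1/(\eta T))$. □

**Lemma 3.5.** *Assume (1.4). With constants depending only on $L$,*
$$\frac{\sigma^a}{3L}\le\mathbb E[V''(\xi)\mid x]\le C\sigma^a,\qquad
c\sigma\|\pi g-f_*\|_\rho^2\le\mathcal R_\sigma(g)\le C\sigma^a\|g-f_*\|_\rho^2.$$

*Proof.* Condition on $x$. The first lower bound follows from $V''\ge1/3$ on $[-\sigma,\sigma]$. The upper bound in (1.4) holds for all $t>0$, so
$$\mathbb EV''(\xi)\le\sum_{k\ge0}8^{1-k}\,\mathbb P(|\xi|\le2^k\sigma)\le C\sigma^a.$$

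The function $r(v)=\mathbb E[V(\xi-v)-V(\xi)]$ is even and convex, and
$$r'(v)=\tfrac12\mathbb E\int_{-v}^vV''(\xi+u)\,du\qquad(v>0).$$
If $|\xi|\le\max\{v,\sigma\}$, then $[\xi-v,\xi+v]\cap[-\sigma,\sigma]$ has length at least $\min\{v,\sigma\}$. For $v\le2$, this event has probability at least $\max\{v,\sigma\}/(2L)$. Thus $r'(v)\ge c\sigma v$ on $(0,2]$, and $r(v)\ge c\sigma\min\{v^2,4\}$.

For $v\le\sigma$, (3.1) gives $r'(v)\le Cv\,\mathbb EV''(\xi)$. For $v>\sigma$, splitting at $|\xi|=2v$ gives
$$r'(v)\le\sigma\,\mathbb P(|\xi|\le2v)+8v\,\mathbb EV''(\xi)\le C\sigma^av.$$
Hence $r(v)\le C\sigma^av^2$. Put $v=g(x)-f_*(x)$ and integrate. □

### 3.1. Proof of Theorem 2.1

By Lemmas 3.2 and 3.3, the event $\Omega\cap\{\max_t|z_t|\le\theta\sigma\}$ fails with probability at most
$$2ne^{-1/\eta}+2n\exp\big(-\theta^2q/(144\eta)\big)\le n^{-2},$$
provided $c_0$ is small. On this event, adding (3.4) and (3.8) shows by induction that $f_t=g_t+\zeta_t$ for all $t\le n$.

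Take $g=g_n$ and $\zeta=\zeta_n$. Lemma 3.4 gives (2.1). Lemmas 3.2 and 3.3, applied with $x_n=x$, give (2.2). □

### 3.2. Proof of Theorem 2.2

Lemma 3.5 and (1.3), applied at $u\sigma^{-a}$, give (2.3). Lemma 3.5 also shows that $\eta\le c_0q/\ell^3$.

When $f_{T+1}=g+\zeta$, we have
$$|\pi f_{T+1}-f_*|\le|\pi g-f_*|+\min\{|\zeta|,2\}.$$
The left side never exceeds $2$. Theorem 2.1 and Lemma 3.5 therefore give
$$\mathbb E\|\pi f_{T+1}-f_*\|_\rho^2\le C\Big(\frac1\sigma\mathcal K_\sigma\Big(\frac1{\eta T}\Big)+\frac{\eta\sigma^2}q+n^{-2}\Big),$$
which implies (2.4). Substituting the stated parameters gives (2.5). □

### 3.3. Proof of Theorem 2.3

All examples use one symmetric noise, independent of $x$, with
$$\mathbb P(|\xi|\le t)=\tfrac12\min\{t,1\}^a+\tfrac12(1-e^{-t})\qquad(t>0).$$
It satisfies (1.4) with $L=2$. By testing $g=0$ and $g=f_*$, a target $f_*\in\mathcal H_K$ satisfies (1.3) whenever
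$$\|f_*\|_\rho^{2(1-\beta)}\|f_*\|_K^{2\beta}\le L.\tag{3.10}$$

Let $\mathcal E$ be the supremum in (2.6), and let $s=T^{-\varrho/2}$. We take $T$ so large that $s\le1/2$. We may assume $\mathcal E\le s^2$.

**Step 1: the mean update.** Put $b_t=\eta_tV_t'$, which is odd with $0\le b_t'\le1$ almost everywhere. Let $Z$ be a standard exponential variable, and define
$$\mu_t(v)=\mathbb Eb_t(\xi+v),\qquad m_t=\mathbb Eb_t(Z)=\int_0^\infty b_t'(u)e^{-u}du\le1.$$
The function $\mu_t$ is odd and nondecreasing. By symmetry,
$$\mu_t(v)=\int_0^\infty b_t'(u)\,\mathbb P(|\xi-u|<v)\,du\qquad(v>0).\tag{3.11}$$
For $0<v\le4$, the probability here lies between $cve^{-u}$ and $Cv^ae^{-u}$. Hence
$$cvm_t\le\mu_t(v)\le Cv^am_t\qquad(0<v\le4).\tag{3.12}$$

We also have, for $j=1,2$ and all real $e$,
$$\mathbb E\,b_t(4+|\xi|)^j\le Cm_t,\qquad\mathbb E\min\{|b_t(\xi-e)|,\tfrac34\}\ge cm_t.\tag{3.13}$$
The first bound follows from $\mathbb P(4+|\xi|>u)\le C\,\mathbb P(Z>u)$ and $\mathbb Eb_t(Z)^2=2\mathbb E(b_tb_t')(Z)\le2m_t$. The second follows from $\mathbb P(|\xi-e|>u)\ge\frac14\mathbb P(Z>u)$ and $\mathbb E(b_t(Z)-\frac34)_+\le\mathbb P(b_t(Z)\ge\frac34)$.

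Set
$$\lambda_t=\eta_t\lambda,\quad w_t=\prod_{j=t+1}^T(1-\lambda_j),\quad M(v)=\sum_tw_t\mu_t(v),\quad S=\sum_tw_tm_t.$$
Admissibility gives
$$\sum_{i\le t}w_i\mu_i(v)\le w_tM(v)\quad(v\ge0),\qquad\sum_{i\le t}w_im_i\le w_tS.\tag{3.14}$$
This is immediate if $\lambda=0$. For a fixed loss it follows from $\lambda\sum_{i\le t}w_i\eta_i=w_t-w_0\le w_t(1-w_0)$.

Let $H$ be the maximum of $M(v)/v$ over $[s,1/2]$, and from now on let $v$ be a maximizer. By (3.12) and maximality,
$$cS\le H\le Cs^{a-1}S,\qquad M(3v)\le CvH.\tag{3.15}$$

**Step 2: a norm bound.** Suppose $K(x,x)\le1/2$, and let $N^2=\max_{t\le n}\mathbb E\|f_t\|_K^2$. Write $b_t(y_t-f_t(x_t))=b_t(y_t)-hf_t(x_t)$ with $h\in[0,1]$. Expanding the square and using $K(x,x)\le1-\lambda_t$ gives
$$\|f_{t+1}\|_K^2\le(1-\lambda_t)\|f_t\|_K^2+2(1-\lambda_t)b_t(y_t)f_t(x_t)+2K(x_t,x_t)b_t(y_t)^2.$$
Take expectations and iterate, using (3.13) and (3.14). Solving the resulting quadratic inequality for $N$ yields
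$$N\le2\int M(|f_*(x)|)\sqrt{K(x,x)}\,d\rho_X+C\Big(S\int K(x,x)\,d\rho_X\Big)^{1/2}.\tag{3.16}$$

Fix a small absolute $\delta>0$, and put $L_0=8\delta^{-7}$ and $\bar H=(2\delta^{-6}s^{-2})^{1/\beta}$. The constants $C$ in Steps 2 and 3 do not depend on $\delta$.

Suppose first that $H\le\bar H$. Take a single input with $K=\delta/\bar H\le\delta s^2$ and $f_*=s$. Condition (3.10) holds. By (3.16), the root mean square of the value of $f_{T+1}$ is at most $2KM(s)+CK\sqrt S\le C\delta s$. Thus $\mathcal E\ge cs^2$, as required. Henceforth $H>\bar H\ge1$.

**Step 3: amplification of the approximation error.** We show that
$$\mathcal E\ge c\min\{1,H^{1-\beta}/S\}.\tag{3.17}$$
The example makes a small residual at one input produce a large error at another.

Let $X=\{0,1,2\}$ and
$$\psi(0)=(0,0),\quad\psi(1)=(v,0),\quad\psi(2)=(1,1),$$
$$R^2=\delta^{-7}H^{1-\beta},\qquad K(x,x')=R^{-2}\langle\psi(x),\psi(x')\rangle.$$
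The function $\langle u,\psi(\cdot)\rangle$ has norm $R|u|$ in $\mathcal H_K$. Give the inputs $1$ and $2$ the probabilities
$$p_1=\frac{\delta R^2}{v^2H}\le\frac12,\qquad p_2=\min\Big\{\frac12,\frac{\delta^3R^2}S\Big\}.$$
Let $f_*=\langle(2,-2),\psi(\cdot)\rangle$, so that $f_*(1)=2v$ and $f_*(2)=0$. The left side of (3.10) is at most $8R^2H^{\beta-1}=L_0$.

Write $f_t=\langle u_t,\psi(\cdot)\rangle$. By (3.15) and (3.16), $\mathbb E|u_t|^2\le C\delta^2$ for all $t$. Let $t_0$ be the first $t\ge1$ with $w_t\ge\delta$. For $t\ge t_0$,
$$w_tu_{t+1}=w_{t_0-1}u_{t_0}+R^{-2}\sum_{i=t_0}^tw_ib_i(y_i-f_i(x_i))\psi(x_i).\tag{3.18}$$

Stop the sum at the first $i\ge t_0$ with $|u_i|>1$. Before that time, the conditional mean of the $i$th term has two parts:

- input $1$ contributes a multiple of $(1,0)$ lying between $p_1vR^{-2}w_i\mu_i(v)$ and $p_1vR^{-2}w_i\mu_i(3v)$;
- input $2$ contributes a vector of norm at most $Cp_2R^{-2}w_im_i$.

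By (3.13), the stopped martingale part has second moment at most
$$CS(p_1v^2+2p_2)R^{-4}\le C\delta^8.$$
By Doob's and Markov's inequalities, with probability at least $1/2$ its norm stays below $\delta^3$ and $|u_{t_0}|\le C\delta$.

On this event, (3.14), (3.15) and (3.18) give $|u_{t+1}|\le C\delta<1$ up to the stopping time. So stopping never occurs. Either $t_0=1$ and $u_{t_0}=0$, or $w_{t_0-1}<\delta$. In both cases (3.14) and (3.18) yield
$$f_{T+1}(2)\ge p_1vR^{-2}(1-\delta)M(v)-C\delta^2=\delta(1-\delta)-C\delta^2\ge\delta/2.$$
Therefore $\mathcal E\ge p_2\delta^2/8$, which proves (3.17).

**Step 4: accumulation of noise.** We show that
$$S^2\le CTs^2H\ell.\tag{3.19}$$
Take $d$ equally likely inputs, $K(i,j)=\frac12\mathbf 1_{\{i=j\}}$ and $f_*=0$. Put
$$\phi(e)=\min\{e^2,1\},\qquad Y_t=\mathbb E\phi(f_t(1)),\qquad h_t=\max_{s\le u\le1/2}\mu_t(u)/u.$$
The risk of this example is $Y_{T+1}$.

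For $k\in[1/2,1]$ and every real $e$, we claim that
$$\mathbb E\phi\big(e+kb_t(\xi-e)\big)\ge\phi(e)+cm_t^2-Ch_t\big(\phi(e)+s^2\big).\tag{3.20}$$

If $|e|\le1/4$, let $U$ be $kb_t(\xi-e)$ clipped to $[-\frac34,\frac34]$. The left side is at least $\mathbb E(e+U)^2$. Formula (3.11) gives $|\mathbb EU|\le\mu_t(|e|)$, and (3.13) gives $\mathbb EU^2\ge cm_t^2$. Now use $|e|\mu_t(|e|)\le h_t(e^2+s^2)$.

If $e>1/4$, monotonicity of $e\mapsto e+kb_t(\xi-e)$ shows that the new value is at least $\min\{e,1\}-b_t(1+|\xi|)$. The left side of (3.20) is then at least $\phi(e)-Cm_t$. This suffices, since $m_t^2\le m_t\le Ch_t\phi(e)$. The case $e<-1/4$ is symmetric.

Apply (3.20) with $k=1/(2(1-\lambda_t))$. We obtain
$$Y_{t+1}\ge(1-\lambda_t)^2\Big[\Big(1-\frac{Ch_t}d\Big)Y_t+\frac{cm_t^2-Ch_ts^2}d\Big].\tag{3.21}$$

Consider the final interval of times $I=\{t\ge1:w_t\ge1/2\}$. By (3.14), $\sum_{t\in I}m_t\ge S/2$. Also, $h_t\le2\sum_u\mu_t(u)/u$, where $u$ runs over the powers of $2$ in $[s,1/2]$. Hence $\sum_{t\in I}h_t\le CH\ell$.

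Choose $d=\lceil C'H\ell\rceil$, with $C'$ so large that $\sum_{t\in I}Ch_t/d\le1/2$. Iterating (3.21) over $I$ and using Cauchy–Schwarz gives
$$\mathcal E\ge Y_{T+1}\ge\frac{cS^2}{Td}-Cs^2.$$
Since $\mathcal E\le s^2$, this proves (3.19).

**Step 5: conclusion.** Let $\Lambda=H/S$. By (3.19), $S\le CTs^2\Lambda\ell$. Consequently
$$H^{1-\beta}/S=\Lambda^{1-\beta}S^{-\beta}\ge c\Lambda^{1-2\beta}(Ts^2\ell)^{-\beta}.$$
By (3.15), $c\le\Lambda\le Cs^{a-1}$. The right side is therefore at least
$$cs^{(1-a)(2\beta-1)_+}(Ts^2\ell)^{-\beta}=cs^2\ell^{-\beta}.$$
Together with (3.17), this proves (2.6).

For the losses in the last assertion, $\mu_t(u)\le\eta_tu\le C(\sigma_0)m_tu$. Thus $\Lambda$ is bounded above and below. Repeat the proof with $s^2=T^{-\beta/(1+\beta)}$. □

### 3.4. Proof of Theorem 2.4

Let $\bar\zeta=T^{-1}\sum_{t\le T}\zeta_t$. For fixed $x$, formula (3.5) holds for $\bar\zeta(x)$ with the coefficients
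$$\bar\Gamma_i=\frac1T\sum_{t=i+1}^T\langle K_x,J_{t-1}\cdots J_{i+1}K_{x_i}\rangle_K.$$
Its changes under single sign reversals form the row vector $\bar\Gamma Q+\bar\Gamma DF$, and its mean over the signs is zero. The Efron–Stein inequality and (3.7) give
$$\mathbb E[\mathbf 1_\Omega\bar\zeta(x)^2]\le C\,\mathbb E\sum_i(\eta^2\sigma^2+\nu^2D_i)\bar\Gamma_i^2\le C\nu^2\,\mathbb E\sum_iD_i\bar\Gamma_i^2.$$
The last step uses $\eta^2\sigma^2=\nu^2\eta q$ and the independence of $\bar\Gamma_i$ and $D_i$ given the inputs.

The last expectation equals $\mathbb E\bar v(x)^2$, where $\bar v$ is the average of the first $T$ terms of the linear recursion
$$v_1=0,\qquad v_{t+1}=J_tv_t+\varepsilon_tD_t^{1/2}K_{x_t}.$$
Let $G=\mathbb E[D_1K_{x_1}\otimes K_{x_1}]$. Then $G\preceq I$, and $\eta qL_K\preceq G\preceq C\eta\sigma^aL_K$ by Lemma 3.5.

Since $\mathbb EJ_t^2+G\preceq I$, induction gives $\mathbb E[v_t\otimes v_t]\preceq I$. Also, $\mathbb E[v_{t+k}\mid v_t]=(I-G)^kv_t$. Hence
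$$\eta q\,\mathbb E\|\bar v\|_\rho^2\le\mathbb E\langle\bar v,G\bar v\rangle_K\le\frac2T\sum_{k=0}^{T-1}\operatorname{tr}\big(G(I-G)^k\big)\le\frac CT\sum_j\min\{1,T\eta\sigma^a\alpha_j\}.$$

Put $W=\sigma^{2a}T$. We obtain $\mathbb E[\mathbf 1_\Omega\|\bar\zeta\|_\rho^2]\le C\sigma^2W^{\gamma-1}$. Arguing as in Section 3.2, with the averaged form of Lemma 3.4,
$$\mathbb E\|\pi\bar f-f_*\|_\rho^2\le C\big(\sigma^2W^{\gamma-1}+\sigma^{a-1}W^{-\beta}\ell^{3\beta}+T^{-2}\big).$$
The chosen $\sigma$ makes $\sigma^2W^{\gamma-1}$ and $\sigma^{a-1}W^{-\beta}$ both equal to the stated power of $T$. Their common value is also
$$T^{-\beta/(\beta+\gamma)}\sigma^{(1-a)(2\beta-\gamma)/(\beta+\gamma)},$$
which proves the comparison with least squares. □

## 4. Discussions

- The proposal to accelerate online learning by a vanishing scale is due to Wang [3]. Theorems 2.2 and 2.3 determine when it succeeds in a norm that does not depend on the scale. The mean square rates in [1, 2], and the capacity-dependent rates in [5], have the least squares exponents. Their optimality concerns classes that contain regular noise, so it is consistent with our faster rates for $a<1$.

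- The lower bound in (1.4) is the condition that the median has type $1+a$ in the sense of Steinwart and Christmann [6]. Their calibration inequality converts excess risk into an $L^{1+a}$ error. An excess absolute-loss risk of order $T^{-1/2}$ still allows errors of order one on a set of measure $T^{-1/2}$. It therefore cannot give (2.5) for $\beta=1$ and $a<1$, which is why we need (2.2).

- Pesme and Flammarion [7] analyze gradient descent on the absolute loss under outliers, for Gaussian inputs in finite dimension. Chen, Koehler, Moitra and Yau [8] allow arbitrary inputs and asymmetric contamination below one half, using a different algorithm. Their stated dimension-free squared error bound contains a term of order $T^{-1/2}$, up to a logarithm, even for exact inliers. They also show that convex losses can turn a small bias into a large squared error. Step 3 of Section 3.3 adapts that idea to the approximation error along an iteration.

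- Irregular noise is known to permit faster rates for other procedures, such as local boundary estimators [9] and $\rho$-estimators [10]. Our results identify what the ordinary kernel gradient iteration achieves, with an arbitrary input distribution and input-dependent noise.

- Several tools are classical. Lemma 3.1 is the energy inequality for the least mean squares filter [11]. Lemma 3.2 uses the method of Ahlswede and Winter [12]. The last part of Lemma 3.4 follows Shamir and Zhang [13], and the linear variance calculation in Section 3.4 is of the kind used in [5]. To our knowledge, the nonlinear pointwise estimate in Lemma 3.3, the exponent $\varrho$ and the threshold $\beta=1/2$ are new.

## 5. Conclusions

For symmetric noise, the best worst-case exponent of admissible online kernel gradient descent is $\varrho(a,\beta)$. The parameterized loss attains it with a constant scale and a constant stepsize, both chosen from $T$.

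The lower bound concerns the last iterate of (1.2). We do not claim minimax optimality among all estimators, and Theorem 2.4 is an upper bound only. It remains to remove the logarithmic gap, to choose $\sigma$ and $\eta$ without knowing $a$ and $\beta$, and to find the exponent for asymmetric noise.
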